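\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\newcommand{\ve}{\varepsilon}

\title{Optimal Complexity of Multi-Step Model-Agnostic Meta-Learning,\\ Uniformly in the Number of Inner Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-agnostic meta-learning (MAML) learns an initialization from which $N$ gradient steps adapt well to a new task. For nonconvex losses and an inner stepsize of order $1/N$, Ji, Yang and Liang showed that an $\epsilon$-stationary point can be found with $\cO(N\epsilon^{-6})$ oracle calls in the resampling case and $\cO(N\epsilon^{-4})$ in the finite-sum case. In this paper, we show that the cost need not grow with $N$ at all. For the same objective and under the same assumptions, we give an algorithm whose expected number of gradient and Hessian-vector computations is (a) $\cO(\epsilon^{-4})$ in the resampling case and (b) $\cO(\epsilon^{-3})$ in the finite-sum case. Neither bound contains $N$ or a logarithmic factor. We further prove that every randomized algorithm needs $\Omega(\epsilon^{-4})$ calls in the resampling case, with a constant that is again independent of $N$. The minimax complexity of that case is therefore $\Theta(\epsilon^{-4})$ uniformly in $N$.
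\end{abstract}

\section{Introduction}

Meta-learning uses a family of related tasks to prepare a learner for a new one. A widely used approach is model-agnostic meta-learning (MAML) \citep{finn}. Its inner stage adapts a shared initialization to each task by $N$ gradient steps of size $\alpha$, and its outer stage moves the initialization so as to reduce the loss after adaptation.

For nonconvex losses, \citet{fallah} analyzed the case $N=1$, and \citet{ji} treated general $N$. The main theorem of the latter paper concerns the resampling case, where fresh data are drawn throughout training. It requires $\alpha L<2^{1/(2N)}-1$, where $L$ is the smoothness constant. It reaches an $\epsilon$-stationary point after $\cO(\epsilon^{-2})$ iterations of $\cO(N\epsilon^{-4})$ stochastic gradients each. Later work on nested stochastic optimization has lowered the power of $\epsilon$ under additional smoothness. These methods still pass through every level of the nest, so on multi-step MAML they pay at least a factor $N$. {\em This paper removes the factor $N$ and determines the optimal dependence on $\epsilon$, without adding any assumption.}

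\subsection{Main Contributions}

We give an algorithm for the exact $N$-step objective whose complexity depends on $(\alpha,N)$ only through an upper bound $T$ on the product $\alpha N$. The stepsizes allowed by \citet{ji} all satisfy $\alpha N\le 1/(2L)$. The table compares the total costs.

\begin{center}
\begin{tabular}{lcc}
\hline
 & \citet{ji} & This paper\\
\hline
Resampling case, oracle calls & $\cO(N\epsilon^{-6})$ & $\cO(\epsilon^{-4})$\\
Resampling case, lower bound & none & $\Omega(\epsilon^{-4})$, uniformly in $N$\\
Finite-sum case, oracle calls & $\cO(N\epsilon^{-4})$ & $\cO(\epsilon^{-3})$\\
Sampled tasks, both cases & $\cO(\epsilon^{-4})$ & $\cO(\epsilon^{-3})$\\
Outer iterations, both cases & $\cO(\epsilon^{-2})$ & $\cO(\epsilon^{-2})$\\
Inner stepsize & $\alpha L<2^{1/(2N)}-1$ & $\alpha L\le\frac12$, $\alpha N\le T$, any fixed $T$\\
\hline
\end{tabular}
\end{center}

The algorithm differs from the original MAML update in how it estimates the meta gradient. It follows the inner path on coarse random grids and combines grids of different resolutions across tasks and iterations. Our call counts are expectations.

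The lower bound holds for all randomized algorithms, even if they see full sample Hessians. It does not weaken as $N\to\infty$, although each single inner step then has a vanishing effect. It also separates MAML from ordinary stochastic optimization, where the same oracle gives the rate $\epsilon^{-3}$ \citep{arj20}.

\subsection{Related Work}

\noindent{\bf Optimization theory for meta-learning.}
The closest work is \citet{ji}, whose objective and assumptions we adopt. Proposition~\ref{p:basic}(a) below is essentially theirs. \citet{kim} reduce the cost of multi-step MAML by reusing a gradient over several inner steps, which approximates the meta gradient. \citet{chayti} analyze first-order methods for a different, bilevel objective. We know of no earlier $N$-independent guarantee for the nonconvex $N$-step objective.

\medskip
\noindent{\bf Nested stochastic optimization.}
One-step MAML is a case of conditional stochastic optimization. For that problem, \citet{hu20} obtain $\cO(\epsilon^{-6})$, and $\cO(\epsilon^{-5})$ with variance reduction. Multilevel Monte Carlo (MLMC) \citep{giles} lowers the exponent to $4$ \citep{hu21} and can be combined with variance reduction \citep{hu24}. \citet{he} reach $\cO(\epsilon^{-3.5})$ using smoothness of each sample and bounded higher derivatives. Our lower bound shows that such a rate is impossible under the present assumptions. For deeper nests, \citet{sen} need $\cO(\epsilon^{-4})$ scenarios at a fixed depth. Each scenario passes through all stages, and their condition of H\"older Hessians for the stage maps would require third derivatives of the MAML losses. \citet{beatson} introduced the use of telescoping estimators to get rates independent of the length of an inner loop. Their guarantee is for convex objectives and assumes a rate of decay for the telescoping terms.

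\medskip
\noindent{\bf Sources of our techniques.}
Our coarse pass is a discrete-time version of the randomized two-stage Runge--Kutta method \citep{kruse,bochacik}. Building MLMC from mean-square accuracy alone follows \citet{asi21a}. Recursive gradient estimation with normalized steps follows \citet{fang}, and its arrangement on a binary tree comes from private optimization \citep{asi21b,arora}. \citet{ishikawa} also refreshes parts of an MLMC estimator at different frequencies. Our descent argument uses an inequality of \citet{cutkosky}, and controls local smoothness by the function gap as in \citet{li}. The lower bound uses the chain functions and random rotations of \citet{carmon} and the Bernoulli oracle of \citet{arj23}. We replace their chain by a multiscale one, which is smoothed in the spirit of the extension theorem of \citet{whitney}.

\section{Problem Setup}

A task $i\sim p(\mathcal T)$ has an inner loss $l_i$ and an outer loss $h_i$ on $\R^d$. The inner path and the meta objective are
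\begin{equation}\label{eq:obj}
\widetilde w^i_0=w,\quad \widetilde w^i_{j+1}=\widetilde w^i_j-\alpha\nabla l_i(\widetilde w^i_j),\qquad
\cL_i(w)=h_i(\widetilde w^i_N),\quad \cL(w)=\E_i\cL_i(w).
\end{equation}
By the chain rule, $\nabla\cL_i(w)=p_0$, where
\begin{equation}\label{eq:adj}
p_N=\nabla h_i(\widetilde w^i_N),\qquad p_j=\big(I-\alpha\nabla^2l_i(\widetilde w^i_j)\big)p_{j+1}.
\end{equation}
We use Euclidean norms for vectors and operator norms for higher derivatives, and write $\rms{X}=(\E\|X\|^2)^{1/2}$.

\subsection{Resampling Case and Finite-Sum Case}

In the {\bf resampling case}, $h_i=l_i=\E_\tau l_i(\cdot\,;\tau)$. An oracle call on task $i$ at a point $w$ draws a fresh sample $\tau$ and returns $\nabla l_i(w;\tau)$, or $\nabla^2l_i(w;\tau)v$ for a chosen vector $v$.

In the {\bf finite-sum case}, $l_i$ and $h_i$ are the empirical losses on the fixed support and query sets of task $i$. A call returns $\nabla l_i(w)$, $\nabla h_i(w)$ or $\nabla^2l_i(w)v$ exactly, and the argument $\tau$ below is to be ignored.

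\subsection{Multilevel MAML}

The basic routine $\mathrm{Pass}(\hat v_0,A,m)$ approximates an $N$-step recursion with a budget of order $m$. Here $A(j,v)$ is a random estimate, costing one call, of the update direction at step $j$ and state $v$. Put
\[
\bar m=\min(m,N),\qquad S=\lceil m/\bar m\rceil,\qquad j_b=\lfloor bN/\bar m\rfloor ,
\]
and let $A_S$ be an average of $S$ fresh evaluations of $A$. For $b=0,\dots,\bar m-1$, draw $J_b$ uniformly from $\{j_b,\dots,j_{b+1}-1\}$ and set
\begin{equation}\label{eq:pass}
\check v_b=\hat v_{j_b}-\alpha(J_b-j_b)A_S(j_b,\hat v_{j_b}),\qquad
\hat v_{j_{b+1}}=\hat v_{j_b}-\alpha(j_{b+1}-j_b)A_S(J_b,\check v_b).
\end{equation}
Between grid points, $\hat v_j$ is defined by linear interpolation and is computed only when needed. A pass makes $2\bar mS\le4m$ calls, whatever the value of $N$.

Algorithm~\ref{alg:task} applies this routine to \eqref{eq:obj} and then to \eqref{eq:adj}. It uses the noise level $\nu$, which is defined in Assumption~\ref{a3} for the resampling case and is zero in the finite-sum case. We write
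\[
m_0(\delta)=\delta^{-2/3}+\nu^2\delta^{-2},\qquad 0<\delta\le1 .
\]

\begin{algorithm}[ht]
\caption{Estimator $\widehat G_i(w;\delta)$ of $\nabla\cL_i(w)$}\label{alg:task}
\begin{algorithmic}[1]
\STATE Compute $\hat g=\|\nabla l_i(w;\tau)\|$ with one call, and set $m=\lceil(1+\hat g)\,m_0(\delta)\rceil$.
\STATE Let $(\hat w_j)$ be the path of $\mathrm{Pass}(w,A,m)$ with $A(j,v)=\nabla l_i(v;\tau)$.
\STATE Let $\hat p$ be the average of $m$ evaluations of $\nabla h_i(\hat w_N;\tau)$.
\STATE Return the last point of $\mathrm{Pass}(\hat p,A,m)$ with $A(j,v)=\nabla^2l_i(\hat w_{N-1-j};\tau)v$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} is the outer stage. Every run of Algorithm~\ref{alg:task} inside it uses fresh randomness.

\begin{algorithm}[ht]
\caption{Multilevel MAML}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} initial point $w_0$ and $n=2^{\bar s}$, where $\bar s\ge1$ is an integer.
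\FOR{$k=0,\dots,n^2-1$}
\STATE Let $s$ be the largest integer in $\{0,\dots,\bar s\}$ such that $2^s$ divides $k$.
\STATE Set $a_s=\lfloor\min(s,\bar s-s)/8\rfloor$, $Q=s+a_s$, $\delta_q=2^{s-q}/n$ and $B_q=(q+1)^24^{Q-q}$.
\STATE Let $X_i(\delta)$ denote $\widehat G_i(w_k;\delta)-\widehat G_i(w_{k-2^s};\delta)$ if $s<\bar s$, and $\widehat G_i(w_k;\delta)$ if $s=\bar s$.
\STATE For $q=0,\dots,Q$, draw a fresh batch $\mathcal B_q$ of $B_q$ i.i.d.\ tasks. With $X_i(\delta_{-1}):=0$, compute
\[
Z_k=\sum_{q=0}^Q\frac1{B_q}\sum_{i\in\mathcal B_q}\big(X_i(\delta_q)-X_i(\delta_{q-1})\big).
\]
\STATE Set $\widehat\nabla_k=\widehat\nabla_{k-2^s}+Z_k$ if $s<\bar s$, and $\widehat\nabla_k=Z_k$ if $s=\bar s$.
\STATE Update $w_{k+1}=w_k-\widehat\nabla_k/(n\|\widehat\nabla_k\|)$, with $0/0:=0$.
\ENDFOR
\STATE {\bf Output:} $w_\zeta$, with $\zeta$ uniform on $\{0,\dots,n^2-1\}$.
\end{algorithmic}
\end{algorithm}

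\section{Convergence of Multilevel MAML in Resampling Case}\label{sec:res}

We first state the assumptions and the difficulties. We then give the properties of the meta gradient and its estimators, followed by the upper and lower bounds.

\subsection{Basic Assumptions}

With $h_i=l_i$, the following are the conditions used by \citet{ji}. We keep $h_i$ in the notation so that the analysis also covers the finite-sum case.

\begin{assumption}\label{a1}
For all $i$, $\nabla l_i$ and $\nabla h_i$ are $L$-Lipschitz and $\nabla^2l_i$ is $\rho$-Lipschitz. Moreover, $\cL^*=\inf\cL$ satisfies $\cL(w_0)-\cL^*\le\Delta<\infty$.
\end{assumption}

\begin{assumption}\label{a2}
Let $h=\E_ih_i$. For all $w$, both $\E_i\|\nabla l_i(w)-\nabla h(w)\|^2$ and $\E_i\|\nabla h_i(w)-\nabla h(w)\|^2$ are at most $\sigma^2$.
\end{assumption}

\begin{assumption}\label{a3}
Sample gradients and Hessians are unbiased, and for all $i$ and $w$,
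\[
\E_\tau\|\nabla l_i(w;\tau)-\nabla l_i(w)\|^2\le\sigma_g^2,\qquad
\E_\tau\|\nabla^2l_i(w;\tau)-\nabla^2l_i(w)\|^2\le\sigma_H^2 .
\]
We put $\nu=\sigma_g+\sigma_H$.
\end{assumption}

For the upper bounds we fix any $T>0$ and require
\begin{equation}\label{eq:step}
\alpha L\le1/2,\qquad \alpha N\le T .
\end{equation}
By convexity, $2^{1/(2N)}-1\le(\sqrt2-1)/N$. Hence $T=1/(2L)$ covers every stepsize allowed by \citet{ji}.

In the upper bounds, $C$ denotes a constant that depends only on $L,\rho,\sigma,T$ and an upper bound on $\nu$. It may change from line to line. It never depends on $N,\alpha,d,n$ or $\Delta$. It contains powers of $e^{LT}$, which are numerical constants when $T=1/(2L)$.

\subsection{Challenges of Removing the Dependence on $N$}

First, gradients are unbounded and have only two moments over tasks. On a fixed coarse grid, the bound on the meta-gradient error is quadratic in the task gradient, so it need not have a second moment. Algorithm~\ref{alg:task} therefore adapts its grid to the task.

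Second, an accuracy $\delta$ on one task costs order $\delta^{-2}$ samples. This is the borderline case of MLMC, in which the usual analysis loses logarithmic factors. Algorithm~\ref{alg:main} uses about $s$ levels for an increment over $2^s$ iterations, and such increments occur with frequency at most $2^{-s}$. The average number of levels is thus bounded.

Third, a lower bound cannot use the standard hard function as a task loss, because its Hessian has a Lipschitz constant of order $1/\epsilon$. The hard function must be produced by the inner stage from smoother losses, through an effect that accumulates over all $N$ steps.

\subsection{Properties of Meta Gradient}

Let $G_i(w)=1+\|\nabla l_i(w)\|+\|\nabla h_i(w)\|$ and $\cG(w)=(\E_iG_i(w)^2)^{1/2}$. The three propositions below suppose Assumptions~\ref{a1}--\ref{a3} and \eqref{eq:step}.

\begin{proposition}\label{p:basic}
For all $w,u\in\R^d$:
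\begin{enumerate}
\item[(a)] $\|\nabla\cL_i(w)\|\le CG_i(w)$ and $\|\nabla\cL_i(w)-\nabla\cL_i(u)\|\le CG_i(w)\|w-u\|$. This part uses only the Lipschitz conditions and $\alpha N\le T$.
\item[(b)] $\cG(w)^2\le C\,(1+\cL(w)-\cL^*)$.
\end{enumerate}
\end{proposition}

Part (b) is what allows an arbitrary $T$. The next result shows that the price of one task's meta gradient is set by the accuracy and not by $N$.

\begin{proposition}\label{p:task}
Fix $i$, $w$ and $\delta\in(0,1]$. Algorithm~\ref{alg:task} makes at most $CG_i(w)\,m_0(\delta)$ calls in expectation, and
\[
\rms{\widehat G_i(w;\delta)-\nabla\cL_i(w)}\le CG_i(w)\,\delta .
\]
\end{proposition}

\begin{proposition}\label{p:outer}
In Algorithm~\ref{alg:main}, $\E\|\widehat\nabla_k-\nabla\cL(w_k)\|\le C\,\E\cG(w_k)/n$ for every $k$. The algorithm samples at most $Cn^3$ tasks, and its expected number of calls is at most $C(n^3+\nu^2n^4)\max_k\E\cG(w_k)$.
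\end{proposition}

\subsection{Main Convergence Result}

\begin{theorem}\label{t:upper}
Suppose Assumptions~\ref{a1}--\ref{a3} and \eqref{eq:step} hold. For every $N\ge1$, Algorithm~\ref{alg:main} outputs a point with
\[
\E\|\nabla\cL(w_\zeta)\|\le\frac{C(1+\Delta)}{n}.
\]
It runs $n^2$ iterations, samples at most $Cn^3$ tasks, and makes at most $C\sqrt{1+\Delta}\,(n^3+\nu^2n^4)$ oracle calls in expectation.
\end{theorem}

Taking $n$ to be the smallest admissible power of two above $C(1+\Delta)/\epsilon$ gives the complexity.

\begin{corollary}\label{c:upper}
In the setting of Theorem~\ref{t:upper}, $\E\|\nabla\cL(w_\zeta)\|\le\epsilon$ is reached with $\cO(\epsilon^{-2})$ iterations, $\cO(\epsilon^{-3})$ tasks, and an expected total of $\cO(\epsilon^{-3}+\nu^2\epsilon^{-4})$ gradient and Hessian-vector computations. The constants do not depend on $N$ or $d$.
\end{corollary}

The next theorem shows that this rate cannot be improved for any $N$.

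\begin{theorem}\label{t:lower}
Fix any positive $L,\rho,\sigma,\sigma_g,\sigma_H,\Delta$ and $T$. There are $c_0,\epsilon_0>0$, depending only on these numbers, with the following property. Let $N\ge1$, $\alpha=T/N$ and $\epsilon\le\epsilon_0$. In a sufficiently large dimension there is a family of resampling problems with three tasks, all satisfying Assumptions~\ref{a1}--\ref{a3} and having task losses that are bounded below, on which the following holds. If a randomized algorithm makes at most $c_0\epsilon^{-4}$ calls in expectation on each problem, then its output $\hat w$ has $\E\|\nabla\cL(\hat w)\|>\epsilon$ on at least one of them. This remains true if each call returns the value, gradient and full Hessian of the sample loss.
\end{theorem}

For example, take the stepsize $\alpha=1/(8NL)$ of \citet{ji}. The minimax number of calls then lies between $c_0\epsilon^{-4}$ and $C_0\epsilon^{-4}$, with the same two constants for all $N\ge1$.

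\section{Convergence of Multilevel MAML in Finite-Sum Case}

In this case \citet{ji} replace Assumptions~\ref{a2} and~\ref{a3} by the following condition.

\begin{assumption}\label{a4}
For all $w$, $\E_i\|\nabla h_i(w)-\nabla h(w)\|^2\le\sigma^2$ and $\|\nabla l_i(w)-\nabla h_i(w)\|\le b_i$, where $\widetilde b=\E_ib_i^2<\infty$.
\end{assumption}

\begin{theorem}\label{t:finite}
Suppose Assumptions~\ref{a1} and~\ref{a4} and \eqref{eq:step} hold. With $\nu=0$ and a suitable $n=\Theta(1/\epsilon)$, Algorithm~\ref{alg:main} reaches $\E\|\nabla\cL(w_\zeta)\|\le\epsilon$ with $\cO(\epsilon^{-2})$ iterations, $\cO(\epsilon^{-3})$ tasks and $\cO(\epsilon^{-3})$ calls in expectation. The constants depend only on $L,\rho,\sigma,\widetilde b,T$ and $\Delta$.
\end{theorem}

Compared with $\cO(N\epsilon^{-4})$, this saves a factor $N/\epsilon$ in the number of passes over a task's data.

\section{Proofs of Main Results}

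Section~\ref{sec:up} proves the upper bounds and Section~\ref{sec:low} proves the lower bound. They use the lemmas in Appendices~\ref{app:pass} and~\ref{app:hard}, respectively.

\subsection{Proofs of the Upper Bounds}\label{sec:up}

We omit the task index on paths and put $\Lambda=e^{LT}\ge(1+\alpha L)^N$.

\subsubsection*{Proof of Proposition~\ref{p:basic}}

(a) Let $g=\|\nabla l_i(w)\|$. One inner step multiplies the gradient norm by at most $1+\alpha L$. Together with \eqref{eq:adj}, this gives
\begin{equation}\label{eq:reg}
\|\widetilde w_j-\widetilde w_{j'}\|\le\Lambda g\,\alpha|j-j'|,\qquad
\|p_j\|\le CG_i(w),\qquad
\|p_j-p_{j'}\|\le CG_i(w)\,\alpha|j-j'| .
\end{equation}
Let $\widetilde u_j$ and $p_j'$ be the corresponding sequences for the initial point $u$. Then $\|\widetilde w_j-\widetilde u_j\|\le\Lambda\|w-u\|$, so $\|p_N-p_N'\|\le L\Lambda\|w-u\|$ and
\[
\|p_j-p_j'\|\le(1+\alpha L)\|p_{j+1}-p_{j+1}'\|+\alpha\rho\Lambda\|w-u\|\,\|p_{j+1}\| .
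\]
Unrolling this recursion proves (a). Dominated convergence then gives $\nabla\cL=\E_i\nabla\cL_i$.

(b) Let $x_0=w$ and $x_{j+1}=x_j-\alpha\nabla h(x_j)$. We have
\[
\|\widetilde w_{j+1}-x_{j+1}\|\le(1+\alpha L)\|\widetilde w_j-x_j\|+\alpha\|\nabla l_i(x_j)-\nabla h(x_j)\| .
\]
Since $x_j$ does not depend on $i$, Assumption~\ref{a2} gives $\rms{\widetilde w_N-x_N}\le\Lambda T\sigma$. By smoothness of $h_i$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:compare}
|\cL(w)-h(x_N)|\le C\big(1+\|\nabla h(x_N)\|\big).
\end{equation}
As $\alpha L<1$, the map $x\mapsto x-\alpha\nabla h(x)$ is onto, by the contraction principle. Every point is therefore $x_N$ for some initialization, and \eqref{eq:compare} yields
\[
\cL^*\le h(x)+C(1+\|\nabla h(x)\|)\qquad\text{for all }x .
\]
Put $v=\nabla h(x_N)$ and choose $x=x_N-v/L$. Then $h(x)\le h(x_N)-\|v\|^2/(2L)$ and $\|\nabla h(x)\|\le2\|v\|$. Using \eqref{eq:compare} again,
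\[
\frac{\|v\|^2}{2L}\le\cL(w)-\cL^*+C(1+\|v\|),
\]
so $\|v\|^2\le C(1+\cL(w)-\cL^*)$. Finally, $\|\nabla h(x_{j+1})\|\ge(1-\alpha L)\|\nabla h(x_j)\|$, and $1-\alpha L\ge4^{-\alpha L}$ by \eqref{eq:step}. Hence $\|\nabla h(w)\|\le4^{LT}\|v\|$. The claim follows from $\cG(w)\le1+2\sigma+2\|\nabla h(w)\|$. \qed

\subsubsection*{Proof of Proposition~\ref{p:task}}

Write $G=G_i(w)$ and $g=\|\nabla l_i(w)\|$. The algorithm makes at most $1+9m$ calls, and $\E\hat g\le g+\sigma_g$. This proves the cost bound.

For the error, condition on $\hat g$, which fixes $m$. Apply Lemma~\ref{l:pass} to the forward pass with $v_j=\widetilde w_j$ and $d_j=\nabla l_i(\widetilde w_j)$. By \eqref{eq:reg} we may take $V=Cg$, $e=0$ and $\varsigma=\sigma_g$. Thus
\begin{equation}\label{eq:fwd}
\max_j\rms{\hat w_j-\widetilde w_j}+\rms{\hat p-p_N}\le C\big(gm^{-3/2}+\sigma_gm^{-1/2}\big),
\end{equation}
where we also used $\rms{\hat p-p_N}\le L\rms{\hat w_N-\widetilde w_N}+\sigma_gm^{-1/2}$.

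For the backward pass, take $v_j=p_{N-j}$ and $d_j=\nabla^2l_i(\widetilde w_{N-1-j})v_j$. By \eqref{eq:reg} we may take $V=CG(1+g)$. A call has conditional mean $\bar A(j,v)=\nabla^2l_i(\hat w_{N-1-j})v$, and
\[
\|\bar A(j,v)-d_j\|\le L\|v-v_j\|+e_j,\qquad e_j:=\rho\,\|v_j\|\,\|\hat w_{N-1-j}-\widetilde w_{N-1-j}\| .
\]
Its conditional standard deviation is at most $\sigma_H\|v\|\le C\sigma_HG+\sigma_H\|v-v_j\|$. The vector $v_j$ is deterministic and has norm at most $CG$. So Lemma~\ref{l:pass} applies with $\varsigma=C\sigma_HG$ and with $e$ equal to $CG$ times the right side of \eqref{eq:fwd}. Conditionally on $\hat g$, the root-mean-square error of the output is therefore at most
\[
CG\big((1+g)m^{-3/2}+\nu m^{-1/2}\big)\le CG\,\delta\Big(\frac{1+g}{1+\hat g}+1\Big).
\]
Since $(1+g)/(1+\hat g)\le1+|g-\hat g|$ and $\rms{g-\hat g}\le\sigma_g$, the proof is complete. \qed

\subsubsection*{Proof of Proposition~\ref{p:outer}}

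The function $\cG$ is $2L$-Lipschitz and at least one, and each outer step has length at most $1/n$. Hence
\begin{equation}\label{eq:near}
\cG(w_{k'})\le(1+2L)\,\cG(w_k)\qquad\text{whenever }|k-k'|\le n .
\end{equation}

{\em One increment.} Condition on the history before iteration $k$. Let $X_i^*$ be $X_i(\delta)$ with each estimator replaced by the exact gradient of $\cL_i$. If $s<\bar s$ then $\|w_k-w_{k-2^s}\|\le\delta_0$, and if $s=\bar s$ then $\delta_0=1$. In both cases, Propositions~\ref{p:basic}(a) and~\ref{p:task} and \eqref{eq:near} give, for a random task,
\[
\rms{X_i^*}\le C\cG(w_k)\delta_0,\qquad \rms{X_i(\delta_q)-X_i^*}\le C\cG(w_k)\delta_q .
\]
A summand of $Z_k$ at level $q$ thus has root-mean-square norm at most $C\cG(w_k)\delta_q$. The summands are independent, so the variance of $Z_k$ is at most
\[
C\cG(w_k)^2\sum_{q=0}^Q\frac{\delta_q^2}{B_q}=C\cG(w_k)^2\,\delta_Q^2\sum_{q=0}^Q\frac1{(q+1)^2}.
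\]
The means telescope to $\E X_i(\delta_Q)$, which is within $C\cG(w_k)\delta_Q$ of $\E_iX_i^*$. Since $\delta_Q=2^{-a_s}/n$,
\begin{equation}\label{eq:inc}
\rms{Z_k-\E_iX_i^*}\le C\cG(w_k)\,2^{-a_s}/n .
\end{equation}

{\em Accumulated error.} Follow the indices $k\to k-2^s\to\cdots$ down to $n\lfloor k/n\rfloor$. The value of $s$ strictly increases along this sequence. The estimate $\widehat\nabla_k$ is the sum of the corresponding $Z$'s, and their targets sum to $\nabla\cL(w_k)$. Since $\sum_s2^{-a_s}\le32$, the first claim follows from \eqref{eq:near}, \eqref{eq:inc} and the triangle inequality.

{\em Cost.} Given the history, iteration $k$ makes at most $C\cG(w_k)\sum_qB_qm_0(\delta_q)$ calls in expectation. From $4^{a_s}\le2^{\min(s,\bar s-s)/4}$ we get
\begin{align*}
\sum_qB_q\le\sum_qB_q\delta_q^{-2/3}&\le C\,4^Q\,2^{2(\bar s-s)/3}\le C\,2^s\,n\,2^{-(\bar s-s)/12},\\
\sum_qB_q\delta_q^{-2}&\le(Q+1)^3\,4^{a_s}n^2\le(2s+1)^3\,2^{s/4}n^2 .
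\end{align*}
At most $n^22^{-s}$ iterations have a given value of $s$. Multiplying by this number and summing over $s$ gives $Cn^3$ for the first line and $Cn^4$ for the second. \qed

\subsubsection*{Proof of Theorem~\ref{t:upper}}

Any vectors $a,b$ satisfy $\langle a,b/\|b\|\rangle\ge\|a\|-2\|a-b\|$, also for $b=0$ under our convention. With Proposition~\ref{p:basic}(a), this gives
\[
\cL(w_{k+1})\le\cL(w_k)-\frac{\|\nabla\cL(w_k)\|}{n}+\frac{2\|\widehat\nabla_k-\nabla\cL(w_k)\|}{n}+\frac{C\cG(w_k)}{n^2}.
\]
Let $u_k=1+\E\cL(w_k)-\cL^*$. It is finite because the iterates stay in a bounded set. By Proposition~\ref{p:basic}(b), $\E\cG(w_k)\le C\sqrt{u_k}$. Proposition~\ref{p:outer} then gives a constant $C_1$ such that
\begin{equation}\label{eq:descent}
u_{k+1}\le u_k-\frac{\E\|\nabla\cL(w_k)\|}{n}+\frac{C_1\sqrt{u_k}}{n^2}.
\end{equation}
In particular $\sqrt{u_{k+1}}\le\sqrt{u_k}+C_1/(2n^2)$, so $\sqrt{u_k}\le\sqrt{1+\Delta}+C_1/2$ for all $k\le n^2$. Summing \eqref{eq:descent} yields
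\[
\frac1{n^2}\sum_{k<n^2}\E\|\nabla\cL(w_k)\|\le\frac{\Delta+C\sqrt{1+\Delta}}{n}.
\]
The cost bounds follow from Proposition~\ref{p:outer} and $\E\cG(w_k)\le C\sqrt{1+\Delta}$. \qed

\subsubsection*{Proof of Theorem~\ref{t:finite}}

Assumption~\ref{a4} implies Assumption~\ref{a2} with $\sigma+\widetilde b^{1/2}$ in place of $\sigma$. All calls are exact, so $\sigma_g=\sigma_H=0$. The preceding proofs allow $h_i\ne l_i$, and Theorem~\ref{t:upper} applies with $\nu=0$. \qed

\subsection{Proof of the Lower Bound}\label{sec:low}

Here and in Appendix~\ref{app:hard}, notation is local, and $C$ and $c$ are positive {\em absolute} constants.

\subsubsection*{Proof of Theorem~\ref{t:lower}}

Suppose all losses are multiplied by $\mu>0$. The new meta objective with stepsize $\alpha$ is $\mu$ times the old one with stepsize $\mu\alpha$. We may take $\mu$ as small as we like in terms of the fixed parameters. It therefore suffices to treat $T=\alpha N\le T_0$, for a small absolute constant $T_0\le1/12$, and to construct problems on which $L,\rho,\sigma,\sigma_g,\sigma_H,\Delta\le C$.

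The proof has four steps. Step 1 defines the tasks. Step 2 computes the meta gradient on a surface. Step 3 extends the estimate to all points. Step 4 bounds the progress of an algorithm.

\medskip\noindent{\bf Step 1: the tasks.}
Take $\ve,M,R,Y,\mathcal F,\Pi,f,D,D^0$ and $\phi$ from Lemma~\ref{l:hard}. We choose $\ve$ small in terms of $T$ only, and in particular so that $\|\nabla f\|\le1$.

Fix a smooth $\vartheta:\R\to[1/4,4]$ with bounded derivatives and $\vartheta(t)=t$ on $[1/2,2]$. Let $\iota(y)=y\chi(y/(Y+2))$, with the cutoff $\chi$ of Appendix~\ref{app:hard}. Then $\iota$ is bounded, it equals $y$ for $|y|\le Y+2$, and its first three derivatives are at most $C$. Put $\lambda=-\alpha/\log(1-\alpha)\in(0,1]$. For $w=(x,y,t)\in\R^d\times\R\times\R$, define
\begin{align*}
l_1(w)&=D(x,y)+\phi(t-1),\\
l_2(w)&=-\iota(y)+\tfrac12\vartheta(t)^2+D\big(x,\,y+\lambda\log\vartheta(t)\big),\\
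l_3(w)&=\Psi(\|x\|-R)-\beta_1\iota(y)-\beta_2\vartheta(t).
\end{align*}
Here $\Psi$ is the ramp function of Appendix~\ref{app:hard}. The numbers $\beta_1,\beta_2\in[-2,2]$ are chosen in Step 2. The tasks have probabilities $1-2\kappa,\kappa,\kappa$, where $\kappa$ is a small absolute constant chosen in Step 3. The initial point is $w_0=(0,f(0),1)$.

A sample is $\tau\sim\mathrm{Bernoulli}(\ve^2)$. The sample losses are obtained by replacing $D$ with
\[
D_\tau=D^0+\tau\ve^{-2}(D-D^0).
\]
By Lemma~\ref{l:hard}(iii), each $l_i$ is bounded below and has its first three derivatives bounded by $C$. Thus $L,\rho,\sigma\le C$. We have $\E D_\tau=D$ and $\E(\tau\ve^{-2}-1)^2\le\ve^{-2}$, so Lemma~\ref{l:hard}(iv) gives $\sigma_g,\sigma_H\le C$. By Proposition~\ref{p:basic}(a), each $\nabla\cL_i$ is bounded by $C$ and is $C$-Lipschitz. None of these constants depends on $\kappa$.

\medskip\noindent{\bf Step 2: the meta gradient at $\bar w=(x,f(x),1)$.}
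Near the set $y=f(x)$ we have $D=\phi(y-f(x))$, where $\phi(0)=\phi'(0)=0$ and $\phi''(0)=1$. Hence $\cL_1(\bar w)=0$ and $\nabla\cL_1(\bar w)=0$.

The inner path of task 2 from $\bar w$ is
\[
(x,\ f(x)+\alpha j,\ t_j),\qquad t_j=(1-\alpha)^j\in[11/12,1].
\]
Indeed, $\alpha j+\lambda\log t_j=0$, so the term $D$ has zero gradient at each of these points. The Hessian at the $j$th point is $e_te_t^\top+a_ja_j^\top$, where $e_t=(0,0,1)$ and $a_j=(-\nabla f(x),1,\lambda/t_j)$. Note that $(I-\alpha e_te_t^\top)a_{j+1}=a_j$. Backward induction in \eqref{eq:adj} gives
\[
p_j=\big(0,-1,(1-\alpha)^{2N-j}\big)+\Gamma_ja_j,
\]
where $\Gamma_N=0$ and
\[
\Gamma_j=\big(1-\alpha\langle a_j,a_{j+1}\rangle\big)\Gamma_{j+1}+\alpha\big(1-\lambda(1-\alpha)^{2(N-j)-1}\big).
\]
Thus $\Gamma_0=\Gamma(\|\nabla f(x)\|^2)$, where for $u\in[0,1]$,
\[
\Gamma(u)=\alpha\sum_{j=0}^{N-1}\big(1-\lambda(1-\alpha)^{2(N-j)-1}\big)\prod_{k<j}\Big(1-\alpha\Big(u+1+\frac{\lambda^2}{t_kt_{k+1}}\Big)\Big).
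\]
Each product lies in $[1-6T,1]\subset[1/2,1]$. Also $1-\lambda(1-\alpha)^k\ge\alpha k/2$ for $k\le2N$, and $\sum_j(2(N-j)-1)=N^2$. It follows that
\begin{equation}\label{eq:gamma}
T^2/4\le\Gamma(u)\le T,\qquad|\Gamma(u)-\Gamma(0)|\le u .
\end{equation}
These bounds hold for every $N$, which is the source of the uniformity in the theorem.

Set $\beta_1=\Gamma(0)-1$ and $\beta_2=(1-\alpha)^{2N}+\lambda\Gamma(0)$. Task 3 is separable. Along its path from $\bar w$ it is linear in $(y,t)$, so the $(y,t)$-block of $\nabla\cL_3(\bar w)$ is $-(\beta_1,\beta_2)$.

The $x$-part of $\cL_3$ is a radial function $\mathcal W(x)\ge0$. An inner step maps the radius $r$ to $r-\alpha\Psi'(r-R)$, which is increasing in $r$ when $T_0$ is small. So $\nabla\mathcal W(x)$ is a nonnegative multiple of $x$. Moreover, $\mathcal W$ and its gradient vanish for $\|x\|\le R$, and $\|\nabla\mathcal W(x)\|=1$ for $\|x\|\ge2R$.

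Write $u=\|\nabla f(x)\|^2$ and $b=\nabla\mathcal W(x)-\Gamma(u)\nabla f(x)$. Adding the two tasks gives
\begin{align}
\nabla(\cL_2+\cL_3)(\bar w)&=\big(b,\ \Gamma(u)-\Gamma(0),\ \lambda(\Gamma(u)-\Gamma(0))\big),\label{eq:gradsurf}\\
(\cL_2+\cL_3)(\bar w)&=K-\Gamma(0)f(x)+\mathcal W(x),\label{eq:valsurf}
\end{align}
where $K$ does not depend on $x$.

Call $x$ {\em unfinished} if $|\langle U_M,\Pi(x)\rangle|<\ve/2$. We claim that for such $x$,
\begin{equation}\label{eq:b}
\|b\|\ge\tfrac18T^2\max\big(\ve,\|\nabla f(x)\|\big).
\end{equation}
If $\|x\|>2R$, then $\|b\|\ge1-T$ and the claim holds. Otherwise we use Lemma~\ref{l:hard}(ii), which gives $\|\nabla f(x)\|\ge\ve$. If $\nabla\mathcal W(x)\ne0$, then $\|x\|\ge R$, and the same lemma shows that the cosine of the angle between $\nabla f(x)$ and $\nabla\mathcal W(x)$ is at most $1/2$. Whether or not $\nabla\mathcal W(x)$ vanishes, $\|b\|\ge\frac12\Gamma(u)\|\nabla f(x)\|$. Now \eqref{eq:gamma} proves \eqref{eq:b}.

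\medskip\noindent{\bf Step 3: arbitrary points.}
Let $w=(x,y,t)$, $r=\|w-\bar w\|$ and $\bar r=\min(r,1)$.

We first bound $\Delta$. Inner paths have length at most $C$, so Lemma~\ref{l:hard}(iii) gives $\cL_1(w)\ge l_1(w)-C\ge\frac23r-C$. By \eqref{eq:valsurf} and $f\le C$, we have $(\cL_2+\cL_3)(w)\ge K-C-Cr$. For small $\kappa$ this implies $\cL(w)\ge\kappa K-C$. Since $f(0)\ge0$, we also have $\cL(w_0)\le\kappa K$. Hence $\Delta\le C$.

Next we bound the gradient. Each inner step multiplies the gradient of the loss by $I-\alpha\bar H$, where $\bar H$ is the average Hessian along the step. With \eqref{eq:adj}, this shows that $\nabla\cL_1(w)$ is $\nabla l_1(w)$ multiplied by $2N$ matrices, each within $\alpha L$ of $I$. Therefore
\[
\|\nabla\cL_1(w)-\nabla l_1(w)\|\le(e^{2LT}-1)\|\nabla l_1(w)\| .
\]
Lemma~\ref{l:hard}(iii) gives $\|\nabla l_1(w)\|\le C\|\nabla_{y,t}l_1(w)\|$ and $\|\nabla_{y,t}l_1(w)\|\ge c\bar r$. For small $T_0$ we conclude that $\|\nabla_{y,t}\cL_1(w)\|\ge c\bar r$.

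For each task, $\|\nabla\cL_i(w)-\nabla\cL_i(\bar w)\|\le C\bar r$. Using \eqref{eq:gamma} and \eqref{eq:gradsurf}, the $(y,t)$-block and the $x$-block of $\nabla\cL(w)$ give, respectively,
\[
\|\nabla\cL(w)\|\ge(1-2\kappa)c\bar r-C\kappa\bar r-2\kappa u,\qquad
\|\nabla\cL(w)\|\ge\kappa\|b\|-C\bar r .
\]
Fix $\kappa$ so small that the first inequality yields $\bar r\le C(\|\nabla\cL(w)\|+u)$. The second then gives $C\|\nabla\cL(w)\|\ge\kappa\|b\|-Cu$. By Lemma~\ref{l:hard}(i), $u\le C\ve^{1/3}\|\nabla f(x)\|$. For $\ve$ small in terms of $T$, \eqref{eq:b} now gives
\begin{equation}\label{eq:large}
\|\nabla\cL(x,y,t)\|\ge cT^2\ve\qquad\text{whenever $x$ is unfinished.}
\end{equation}

\medskip\noindent{\bf Step 4: progress of an algorithm.}
Draw $U$ uniformly among the $d\times M$ matrices with orthonormal columns. The problem depends on $U$ only through $D$ and $D^0$. First consider an algorithm that makes exactly $Q=\lfloor\ve^{-4}/8\rfloor$ calls, with samples $\tau_1,\dots,\tau_Q$. We regard its output as query $Q+1$.

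Define a counter by $m_0=0$ and $m_k=m_{k-1}+1$, except that $m_k=m_{k-1}$ in two cases: when $m_{k-1}=M$, and when $m_{k-1}+1\in\mathcal F$ and $\tau_k=0$. The counter depends only on the samples. The event $m_Q=M$ requires $\sum_k\tau_k\ge|\mathcal F|=\ve^{-2}$. By Markov's inequality, it has probability at most $1/8$.

Consider an auxiliary run in which call $k$ is answered using the substitute functions of Lemma~\ref{l:hard}(v) for $m=m_{k-1}$, or the true functions if $m_{k-1}=M$. Since $D_\tau=D^0$ when $\tau=0$, this answer uses only $U_1,\dots,U_{m_k}$. So the $x$-part $x_k$ of query $k$ is determined by the algorithm's own randomness, the sampled tasks and data, and $U_1,\dots,U_{m_{k-1}}$.

Given these, each later column is uniform on the unit sphere of a subspace of dimension at least $d-M$. Since $\|\Pi\|\le4R$, Chebyshev's inequality and a union bound give
\[
\Pr\big(x_k\notin\mathcal X_{m_{k-1}}\text{ for some }k\le Q+1\big)\le\frac{64R^2M(Q+1)}{\ve^2(d-M)}\le\frac18
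\]
for large $d$. Outside this event, induction on $k$ and Lemma~\ref{l:hard}(v) show that the auxiliary run coincides with the real one. Hence the real output is unfinished with probability at least $3/4$.

An algorithm with at most $Q/4$ expected calls exceeds $Q$ calls with probability at most $1/4$. Truncating it, and padding with dummy calls, shows that its output is unfinished with probability at least $1/2$. By \eqref{eq:large}, $\E\|\nabla\cL(\hat w)\|\ge cT^2\ve$ on average over $U$, and so for some $U$. The admissible values of $\ve$ form a geometric sequence. We choose one of order $\epsilon/T^2$ with $cT^2\ve>\epsilon$. Then $Q/4\ge c_0\epsilon^{-4}$, with $c_0$ independent of $N$. \qed

\section{Conclusion and Future Work}

When the product $\alpha N$ is bounded, the number of inner steps does not affect the order of the oracle complexity of MAML. That complexity is $\Theta(\epsilon^{-4})$ in the resampling case and $\cO(\epsilon^{-3})$ in the finite-sum case. We have not proved a matching lower bound for the finite-sum case, and we have not optimized the dependence on $T$ or on the other problem constants. Our lower bound uses a large dimension and a fresh sample in each call. The complexity in a fixed dimension is a natural next question.

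\appendix

\section{Auxiliary Lemma for the Upper Bounds}\label{app:pass}

The following lemma bounds the error of the routine \eqref{eq:pass}.

\begin{lemma}\label{l:pass}
Let $\alpha N\le T$. Let $v_{j+1}=v_j-\alpha d_j$, $0\le j<N$, be a deterministic sequence with $\|d_j-d_{j'}\|\le V\alpha|j-j'|$. Suppose that, given everything that precedes it, a call $A(j,v)$ has mean $\bar A(j,v)$ and
\[
\|\bar A(j,v)-d_j\|\le L\|v-v_j\|+e_j,\qquad
\rms{A(j,v)-\bar A(j,v)}\le\varsigma+\sigma_H\|v-v_j\| .
\]
Here $\bar A$, $e_j$ and $\hat v_0$ may be random but are determined before the pass starts, and $\rms{e_j}\le e$ and $\rms{\hat v_0-v_0}\le e$. Then
\[
\max_{0\le j\le N}\rms{\hat v_j-v_j}\le C\mathcal E,\qquad \mathcal E:=e+Vm^{-3/2}+\varsigma m^{-1/2}.
\]
\end{lemma}

\begin{proof}
Put $\eta_b=\alpha(j_{b+1}-j_b)\le2T/\bar m$ and $\eta=\alpha(\lceil N/\bar m\rceil-1)$. Two indices in the same block $\{j_b,\dots,j_{b+1}-1\}$ differ by at most $\eta/\alpha$. We have $\eta\le T/m$, and $\eta=0$ unless $\bar m=m$. Let $E_b=\rms{\hat v_{j_b}-v_{j_b}}$ and $\check E_b=\rms{\check v_b-v_{J_b}}$.

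The first update in \eqref{eq:pass} gives
\[
\check v_b-v_{J_b}=\hat v_{j_b}-v_{j_b}-\alpha(J_b-j_b)\big(A_S(j_b,\hat v_{j_b})-d_{j_b}\big)+\alpha\sum_{j=j_b}^{J_b-1}(d_j-d_{j_b}).
\]
Hence
\begin{equation}\label{eq:pred}
\check E_b\le E_b+\eta\big((L+\sigma_H)E_b+e+\varsigma\big)+V\eta^2\le C(E_b+\mathcal E).
\end{equation}

Let $\bar d_b$ be the average of $d_j$ over block $b$, so that $v_{j_{b+1}}=v_{j_b}-\eta_b\bar d_b$. The second update gives
\[
\hat v_{j_{b+1}}-v_{j_{b+1}}=\hat v_{j_b}-v_{j_b}-\eta_b\big(\bar A(J_b,\check v_b)-d_{J_b}\big)-\eta_bM_b,
\]
where $M_b=\big(A_S(J_b,\check v_b)-\bar A(J_b,\check v_b)\big)+(d_{J_b}-\bar d_b)$. Given the history before block $b$, $M_b$ has mean zero. So the $M_b$ are orthogonal in mean square, and
\[
\rms{M_b}\le\varsigma S^{-1/2}+V\eta+\sigma_H\check E_b .
\]
Since $J_b$ is independent of the $e_j$, we also have $\rms{\bar A(J_b,\check v_b)-d_{J_b}}\le L\check E_b+e$. Summing over blocks yields
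\[
E_b\le(1+T)e+\frac{2T}{\sqrt{\bar m}}\big(\varsigma S^{-1/2}+V\eta\big)+\frac{2T(L+\sigma_H)}{\bar m}\sum_{b'<b}\check E_{b'} .
\]
Now $\bar mS\ge m$ and $\eta/\sqrt{\bar m}\le Tm^{-3/2}$. With \eqref{eq:pred} we obtain $E_b\le C\mathcal E+(C/\bar m)\sum_{b'<b}E_{b'}$. The discrete Gr\"onwall inequality gives $E_b\le C\mathcal E$ for all $b\le\bar m$.

Finally, for $j_b<j<j_{b+1}$, the point $v_j$ differs from the linear interpolation of $v_{j_b}$ and $v_{j_{b+1}}$ by $\alpha\|\sum_{j'=j_b}^{j-1}(d_{j'}-\bar d_b)\|\le V\eta^2$. This extends the bound to all $j$.
\end{proof}

\section{Auxiliary Lemmas for the Lower Bound}\label{app:hard}

Fix a smooth nondecreasing $\theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
\[
\chi(\xi)=\theta(2-|\xi|),\qquad \Psi(r)=\int_0^r\theta(r'-1)\,dr',\qquad \phi(\xi)=\sqrt{1+\xi^2}-1 .
\]
Thus $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $(-2,2)$. Also $\Psi=0$ on $(-\infty,1]$ and $\Psi'=1$ on $[2,\infty)$.

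Take a complete binary tree of height $H$, with leaves at height $0$. Number its $M=2^{H+1}-1$ nodes in post-order: left subtree, right subtree, then the node itself. The root has number $M$. Let $\mathcal F$ be the set of the $2^H$ leaves, and put $s_\ell=2^{2\ell/3}$. The first lemma builds a chain function with one component at each length scale $s_\ell$.

\begin{lemma}\label{l:tree}
There are $C^3$ functions $\bar g_0,\dots,\bar g_{H+1}$ on $\R^M$, with sum $\bar f$, such that:
\begin{enumerate}
\item[(a)] $\|\nabla^j\bar g_\ell\|\le C2^\ell s_\ell^{-j}$ for $j=1,2,3$, and also for $j=0$ when $\ell\le H$. Moreover, $\bar f\le C2^H$ and $\bar f(0)\ge0$.
\item[(b)] $\partial_u\bar f\ge0$ for all $u$, with equality when $z_u\ge4s_H$.
\item[(c)] $\|\nabla\bar f(z)\|\ge1$ whenever $z_M\le1$.
\item[(d)] Suppose $0\le m<M$ and $|z_u|<1/2$ for all $u>m$. Then no $\bar g_\ell(z)$ changes when the coordinates after $m+1$ are set to zero. If $m+1\in\mathcal F$ and $\ell\ge1$, coordinate $m+1$ may be set to zero as well.
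\end{enumerate}
\end{lemma}

\begin{proof}
Fix smooth nondecreasing $\psi,\psi_+:\R\to[0,10]$ whose derivatives vanish outside $(-5,4)$, such that $\psi'\ge1$ on $[-4,3]$, $\psi_+'\ge1$ on $[1,3]$, and $\psi_+=0$ on $(-\infty,1/2]$. Put
\[
k_\ell=2^{(\ell+1)/4},\qquad A_0=10,\qquad A_\ell=2A_{\ell-1}+30k_\ell s_\ell .
\]
Since $k_\ell s_\ell\le2\cdot2^{11\ell/12}$, we have $A_\ell\le C2^\ell$. For a node $v$ of height $\ell$, define
\[
\zeta_v=z_v/s_\ell,\qquad o_v=\theta(\zeta_v-1),\qquad\gamma_v=\theta(\zeta_v-2),\qquad
n_v=\Big(\sum_{u}(-z_u-1)_+^4\Big)^{1/4},
\]
where the sum is over the subtree of $v$, including $v$.

Direct differentiation gives $\|\nabla^j(n_v^4)\|\le Cn_v^{4-j}$. So $\|\nabla^jn_v\|\le Cn_v^{1-j}$ for $j\le3$ wherever $n_v>0$. At such points $\nabla n_v$ has unit $\ell_{4/3}$ norm and at most $k_\ell^4$ nonzero entries. H\"older's inequality therefore gives
\begin{equation}\label{eq:nv}
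\|\nabla n_v\|\ge1/k_\ell .
\end{equation}

For a leaf, let $f_v=b_v=\psi(z_v)$. For a node $v$ of height $\ell\ge1$ with left child $v'$ and right child $v''$, let
\begin{align*}
f_v&=(1-o_v)(f_{v'}+\gamma_{v'}f_{v''})+b_v,\\
b_v&=2A_{\ell-1}o_v+s_\ell\Big[\gamma_{v''}\psi(\zeta_v)+\psi_+(\zeta_v)+k_\ell\big(10-\psi_+(n_v/s_\ell)\big)\Big].
\end{align*}
By induction, $0\le f_v\le A_\ell$. Unrolling the recursion gives $f_M=\sum_v\omega_vb_v$, where
\[
\omega_M=1,\qquad\omega_{v'}=\omega_v(1-o_v),\qquad\omega_{v''}=\omega_v(1-o_v)\gamma_{v'} .
\]
For $\ell\le H$, let $\bar g_\ell$ be the sum of $\omega_vb_v$ over the nodes of height $\ell$. Let $\bar g_{H+1}=-k_Hs_H\Psi(n_M/s_H)$.

(a) Call $v$ open if $\omega_v(1-o_v)\ne0$. Only children of an open node can have nonzero weight. Since $\gamma_{v'}\ne0$ forces $o_{v'}=1$, at most one of two siblings is open. So at each point, each height has at most one open node and at most two nodes of nonzero weight. Where $\omega_v$ vanishes, so do all its derivatives, because each of its factors has this property.

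For $v$ of height $\ell$, the weight $\omega_v$ is a product of $[0,1]$-valued factors. There are at most two for each height $\ell'\ge\ell$, and their $j$th derivatives are at most $Cs_{\ell'}^{-j}$. As $\sum_{\ell'\ge\ell}s_{\ell'}^{-1}\le Cs_\ell^{-1}$, the product rule gives $\|\nabla^j\omega_v\|\le Cs_\ell^{-j}$. The bounds on $n_v$ give $\|\nabla^jb_v\|\le C2^\ell s_\ell^{-j}$, and likewise the required bounds for $\bar g_{H+1}$. This proves the derivative bounds. The last two claims follow from $0\le f_M\le A_H$, $\bar g_{H+1}\le0$ and $\bar g_{H+1}(0)=0$.

(b) We use induction on the height. The function $(1-o_v)(f_{v'}+\gamma_{v'}f_{v''})+2A_{\ell-1}o_v$ is nondecreasing in every coordinate, because $0\le f_{v'},f_{v''}\le A_{\ell-1}$. So is each of the three bracketed terms in $b_v$, and so is $\bar g_{H+1}$. All these functions are constant in $z_u$ on $[4s_H,\infty)$.

(c) By the proof of (b), the partial derivatives of these terms cannot cancel. We show by induction that $\|\nabla f_v\|\ge1$ if $v$ has height $\ell$, $\zeta_v\le3$ and $n_v\le3s_\ell$. These conditions imply $\zeta_v\in[-4,3]$, which settles the case of a leaf.

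Let $v$ be internal. If $n_v\ge s_\ell$, the last bracketed term suffices, by \eqref{eq:nv}. If $\zeta_v\ge1$, the term $\psi_+(\zeta_v)$ suffices. Otherwise $o_v=0$ and $n_{v'},n_{v''}\le s_\ell\le3s_{\ell-1}$, and there are three cases.
\begin{itemize}
\item If $\zeta_{v'}\le3$, apply the induction hypothesis to $f_{v'}$.
\item If $\zeta_{v'}>3$ and $\zeta_{v''}\le3$, then $\gamma_{v'}=1$, and we apply it to $f_{v''}$.
\item If both exceed $3$, then $\gamma_{v''}=1$ and $\partial_vf_v\ge\psi'(\zeta_v)\ge1$.
\end{itemize}
This proves (c) when $n_M\le3s_H$. When $n_M>3s_H$, \eqref{eq:nv} gives $\|\nabla\bar g_{H+1}\|\ge1$.

(d) While $|z_u|<1/2$, the quantities $o_u$, $\gamma_u$, $\psi_+(\zeta_u)$ and $(-z_u-1)_+$ vanish. So $z_u$ enters only through $\psi(\zeta_u)$. For $u>1$, this term carries the factor $\gamma_{u-1}$. Indeed, if $u$ is internal, then $u-1$ is its right child. If $u$ is a leaf, it is the first node in the subtree of some right child $v''$, and then $u-1=v'$ and $\gamma_{v'}$ is a factor of $\omega_u$. For $u>m+1$ this factor is zero. Finally, for a leaf $u$ the term $\psi(z_u)$ occurs only in $\bar g_0$.
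\end{proof}

After rescaling, $\bar f$ has a large third derivative. The next lemma encodes its graph as the zero set of a function whose third derivative is bounded.

\begin{lemma}\label{l:hard}
Let $H$ be sufficiently large, $\ve=2^{-H/2}$ and $d>M$. There are numbers $R\ge8$ and $Y>0$ and a map $\Pi:\R^d\to\R^d$ with $\|\Pi(x)\|\le4R$ such that the following holds. Every matrix $U$ with orthonormal columns $U_1,\dots,U_M\in\R^d$ determines $C^3$ functions $f(x)$, $D(x,y)$ and $D^0(x,y)$ with these properties.
\begin{enumerate}
\item[(i)] $|f|\le Y$, $f\le C$ and $\|\nabla f\|\le C\ve^{1/3}$. The value $f(0)\ge0$ does not depend on $U$.
\item[(ii)] If $\|x\|\le2R$, then $\langle\nabla f(x),x\rangle\le\frac R2\|\nabla f(x)\|$. If also $|\langle U_M,\Pi(x)\rangle|<\ve/2$, then $\|\nabla f(x)\|\ge\ve$.
\item[(iii)] $D=\phi(y-f(x))$ when $|y-f(x)|\le\ve$. Everywhere, $D\ge0$, $\|\nabla^jD\|\le C$ for $j=1,2,3$, and
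\[
D\ge\tfrac23|y-f(x)|-1,\qquad|\partial_yD|\ge c\min(|y-f(x)|,1),\qquad\|\nabla D\|\le C|\partial_yD| .
\]
\item[(iv)] $\|\nabla^j(D-D^0)\|\le C\ve$ for $j=1,2$.
\item[(v)] Let $\mathcal X_m=\{x:|\langle U_u,\Pi(x)\rangle|<\ve/2\text{ for all }u>m\}$. For $m<M$, on the open set $\mathcal X_m\times\R$, both $D$ and $D^0$ agree with globally defined $C^3$ functions built from $U_1,\dots,U_{m+1}$ alone. If $m+1\in\mathcal F$, the substitute for $D^0$ uses only $U_1,\dots,U_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $r_\ell=\ve s_\ell$, so that $r_0=\ve$ and $r_H\ge1$. Let $R=8r_H\sqrt M$ and $\Pi(x)=x\,\chi(\|x\|/(2R))$. Then $\Pi$ is the identity on the ball of radius $2R$, and $\|\nabla^j\Pi\|\le CR^{1-j}$. Define
\[
g_\ell(x)=\ve^2\,\bar g_\ell\big(U^\top\Pi(x)/\ve\big),\qquad f=\sum_{\ell=0}^{H+1}g_\ell .
\]
Since $R\ge r_{H+1}$, Lemma~\ref{l:tree}(a) and the chain rule give
\begin{equation}\label{eq:scale}
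\|\nabla^jg_\ell\|\le C\,2^{-\ell/3}\,r_\ell^{\,2-j}
\end{equation}
for the same pairs $(j,\ell)$ as there. We have $\sum_\ell2^{-\ell/3}r_\ell\le C\ve2^{H/3}=C\ve^{1/3}$. This proves (i), with $Y$ the maximum of $\ve^2|\bar f|$ on the ball of radius $4R/\ve$.

For $\|x\|\le2R$ and $z=U^\top x/\ve$, we have $\nabla f(x)=\ve U\nabla\bar f(z)$. By Lemma~\ref{l:tree}(b),
\[
\langle\nabla f(x),x\rangle=\ve^2\sum_uz_u\,\partial_u\bar f(z)\le4\ve^2s_H\sqrt M\,\|\nabla\bar f(z)\|=\tfrac R2\|\nabla f(x)\| .
\]
Together with Lemma~\ref{l:tree}(c), this proves (ii).

Next we switch off each component at distances beyond its own scale. Let
\[
P(x,\xi)=g_{H+1}(x)+\sum_{\ell=0}^H\chi(\xi/r_\ell)\,g_\ell(x).
\]
The $\ell$th term of the sum satisfies \eqref{eq:scale} jointly in $(x,\xi)$ and vanishes for $|\xi|\ge2r_\ell$. Summing over $\ell$ gives
\[
\|\nabla P\|\le C\ve^{1/3}\le\tfrac12,\qquad\|\nabla^2P\|\le C,\qquad\|\nabla^3P(x,\xi)\|\le C(1+1/|\xi|).
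\]
So the equation $\xi+P(x,\xi)=y$ has a unique solution $\xi=\Xi(x,y)$, which is of class $C^3$, and
\begin{equation}\label{eq:xi}
\nabla\Xi=\frac{(-\nabla_xP,\,1)}{1+\partial_\xi P}\quad\text{evaluated at }(x,\Xi).
\end{equation}
This formula and its first two derivatives give
\[
\partial_y\Xi\ge\tfrac23,\qquad\|\nabla\Xi\|+\|\nabla^2\Xi\|\le C,\qquad\|\nabla^3\Xi\|\le C(1+1/|\Xi|).
\]
For $|\xi|\le\ve$ we have $P(x,\xi)=f(x)$. Hence $\Xi=y-f(x)$ when $|y-f(x)|\le\ve$, and $|\Xi|\ge\frac23|y-f(x)|$ everywhere.

Set $D=\phi(\Xi)$. In $\nabla^3D$, the tensor $\nabla^3\Xi$ appears only multiplied by $\phi'(\Xi)$. The function $\phi$ has bounded second and third derivatives, and
\[
\phi(\xi)\ge|\xi|-1,\qquad\min(|\xi|,1)/\sqrt2\le|\phi'(\xi)|\le\min(|\xi|,1).
\]
All claims in (iii) follow.

Define $P^0$, $\Xi^0$ and $D^0$ in the same way, with the term $\ell=0$ deleted. They satisfy the same derivative bounds. Since $P=P^0$ for $|\xi|\ge2\ve$, the difference $D-D^0$ is supported in the set where $|\Xi|,|\Xi^0|\le2\ve$. On this set,
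\[
\|\nabla P(x,\Xi)-\nabla P^0(x,\Xi^0)\|\le C\ve+C|\Xi-\Xi^0|\le C\ve ,
\]
so \eqref{eq:xi} gives $\|\nabla\Xi-\nabla\Xi^0\|\le C\ve$. On the same set, $\|\nabla D\|\le C\ve$ and $\|\nabla^2D-\nabla\Xi\nabla\Xi^\top\|\le C\ve$, and likewise for $D^0$. This proves (iv).

The construction of $D$ and $D^0$ needs only $\|U\|\le1$. It therefore remains valid when the later columns of $U$ are replaced by zero, and (v) follows from Lemma~\ref{l:tree}(d).
\end{proof}

\end{document}
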